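# ON THE WORST-CASE FAILURE PROBABILITY OF NONLOCAL IMAGE COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when $m$ of $n$ pixels, drawn without replacement, separate two sparse representations in an ensemble of dictionaries. For a fixed pair of supports whose span has dimension $r$ and coherence at most $\alpha$, Miandji and Unger bound the failure probability by $re^{-m/(n\alpha)}$, and classical spanning arguments give $r(1-m/n)^{1/\alpha}$. We show that the exponent can be rounded up: for $\alpha<1$ the probability is at most $C_\alpha r(1-m/n)^{\lceil 1/\alpha\rceil}$. This exponent is optimal, and the explicit constant $C_\alpha$ is optimal within a factor of six. We also treat noise. When $1/\alpha$ is an integer, we determine, up to an absolute constant, the worst-case probability that the squared smallest singular value of the sampled basis is at most a given integer multiple of $\alpha$.

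*Index Terms*— compressed sensing, image completion, uniqueness conditions, coherence, sampling without replacement

## 1. INTRODUCTION

Nonlocal methods restore an image by grouping similar patches and representing each group sparsely [2, 3]. In image completion, this leads to a model with several dictionaries, where the decoder does not know which one generated a given patch. Exact recovery then requires that no two sparse patches agree on the observed pixels. Miandji and Unger [1], building on blind compressed sensing [4], reduced this requirement to a question about random submatrices. Given an $n\times r$ matrix with orthonormal columns and squared row norms at most $\alpha$, how likely are $m$ random rows to have rank less than $r$? Their answer, $re^{-m/(n\alpha)}$, comes from the matrix Chernoff inequality [5]. It stays above $re^{-1/\alpha}$ even when a single pixel is missing, and it concerns noiseless data only.

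In this paper, we give two results for a fixed pair of supports, each with a lower bound. The first (Theorem 2) shows that the worst-case probability of losing rank decays as the fraction of missing pixels raised to the integer power $\lceil1/\alpha\rceil$. The earlier arguments known to us reach only the power $1/\alpha$. The second (Theorem 3) concerns the smallest singular value, which controls the effect of noise. For integer $1/\alpha$ and thresholds that are multiples of $\alpha$, the worst-case lower tail of its square is, up to an absolute constant, $r$ times a hypergeometric tail, capped at one. Guarantees for a whole ensemble follow by a union bound.

**Notations** - For a matrix $X$ and an index set $T$, we write $X_{T,.}$ and $X_{.,T}$ for the corresponding rows and columns. The identity is $I$, the semidefinite order is $\preceq$, and $s_+=\max(s,0)$. Scalar functions act on symmetric matrices through their eigenvalues. We write $\sigma^2_{\min}(X)$ for the least eigenvalue of $X^TX$.

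## 2. PROBLEM DEFINITION

Let $\Psi$ be a finite ensemble of dictionaries, each with $n$ rows. A patch $p\in\mathbb R^n$ is *$\tau$-sparse in $\Psi$* if $p=Dx$ for some $D\in\Psi$ and $\|x\|_0\le\tau$.

**Definition 1.** *Let $\pi_1,\dots,\pi_n$ be a uniformly random ordering of $\{1,\dots,n\}$, let $1\le m<n$, and put $\Lambda=\{\pi_1,\dots,\pi_m\}$. The* spike ensemble *is the sensing matrix $I_{\Lambda,.}$.*

**Definition 2** ([4]). *The spike ensemble is* $\tau$-rank preserving *of $\Psi$ if multiplication by $I_{\Lambda,.}$ preserves the rank of $[D_{.,T},D'_{.,T'}]$ for all $D,D'\in\Psi$ and all supports $T,T'$ of size $\tau$.*

The difference of two $\tau$-sparse patches lies in the range of one of these concatenations. Rank preservation therefore implies that the observed pixels determine the patch.

Fix one concatenation, and let the columns of $G\in\mathbb R^{n\times r}$, $r\ge1$, be an orthonormal basis of its range. We say that $G$ has *coherence at most $\alpha$*, where $\alpha\le1$, if

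$$G^TG=I,\qquad \max_{e}\|G_{e,.}\|_2^2\le\alpha. \tag{1}$$

Nothing else about $G$ will be used. Note that (1) forces $1/\alpha\le n/r$.

We write $\ell=n-m$ for the number of missing pixels and $q=\ell/n$ for their fraction. For an integer $0\le k\le n$, define

$$H_k=|\Lambda\cap\{1,\dots,k\}|,\qquad Q_k=\mathbb P\{H_k=0\}=\binom{n-k}{m}\Big/\binom nm\le q^k. \tag{2}$$

## 3. UNIQUENESS

We begin with the known bounds and the obstacle to improving them, and then state the main result.

**Theorem 1** (Miandji and Unger [1]). *If $G$ satisfies* (1)*, then $\mathbb P\{\operatorname{rank}(G_{\Lambda,.})<r\}\le re^{-m/(n\alpha)}$.*

The conclusion in [1] is phrased for the whole ensemble, but its proof concerns one matrix $G$, and we have stated it that way. The distinction matters. For the identity dictionary with $\tau=1$ and $m=n-1\ge3$, the bound is below one, although one atom is always invisible. We return to ensembles in Corollary 1.

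A second approach tracks the dimension of the span as rows are added. It is classical in network reliability and matroid sampling [10, 11], and Hariri [12] uses it, through a coupling with the coupon collector, for leverage sampling with replacement. In our setting it gives $rq^{1/\alpha}$, which is smaller than the bound of Theorem 1.

Every nonzero vector in the range of $G$ has at least $\lceil1/\alpha\rceil$ nonzero entries, which suggests a larger exponent. However, a subspace of large dimension $d$ may occupy only about $d/\alpha$ pixels. An argument that follows the dimension alone cannot benefit from the rounding. We will follow a different quantity. For $\alpha<1$, put

$$\kappa=\lceil1/\alpha\rceil,\qquad \theta=1/\alpha-(\kappa-1)\in(0,1],\qquad C_\alpha=\theta^{-1/(\kappa-1)}. \tag{3}$$

**Theorem 2.** *Let $0<\alpha<1$.*

*(i) Every $G$ satisfying* (1) *obeys*

$$\mathbb P\{\operatorname{rank}(G_{\Lambda,.})<r\}\le\mathbb E\{r-\operatorname{rank}(G_{\Lambda,.})\}\le r\min\{C_\alpha Q_\kappa,\;q^{1/\alpha}\}. \tag{4}$$

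*In particular, the failure probability is at most $C_\alpha rq^\kappa$.*

*(ii) If $n\ge\kappa r$, some $G$ satisfying* (1) *has failure probability at least $\frac12\min\{1,rQ_\kappa\}$ for every $m$.*

*(iii) If the failure probability is at most $Crq^\kappa$ for all $n,m,r$ and all $G$ satisfying* (1)*, then $C\ge C_\alpha/6$.*

*Proof.* (i) Let $j=\kappa-1\ge1$, and let $V_0$ be the range of $G$. For a subspace $W\subseteq V_0$, let $\operatorname{supp}(W)$ be the union of the supports of its vectors, and put $w(W)=|\operatorname{supp}(W)|$.

The orthogonal projector onto $W$ is dominated by $GG^T$. Its diagonal is therefore at most $\alpha$, and it vanishes outside $\operatorname{supp}(W)$. Taking the trace gives $\dim W\le\alpha w(W)$, that is,

$$\xi(W):=w(W)-j\dim W\ \ge\ \theta\dim W. \tag{5}$$

For each integer $d\ge0$ and subspace $V\subseteq V_0$, define

$$\delta_d(V)=\max_{W\subseteq V}\{\dim W-d\,\xi(W)\}, \tag{6}$$

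where $W$ ranges over subspaces. This is a nonnegative integer, it is monotone in $V$, and $\delta_0(V)=\dim V$. By (5) and Bernoulli's inequality,

$$\delta_d(V)\le r(1-d\theta)_+\le r(1-\theta)^d, \tag{7}$$

with $0^0=1$. In particular, only finitely many $\delta_d$ are nonzero.

The support of $W+W'$ is the union of the two supports, and the support of $W\cap W'$ lies in their intersection. Hence $w$ is submodular. Since dimension is modular, the objective in (6), which equals $(1+dj)\dim W-d\,w(W)$, is supermodular. Its maximizers are thus closed under intersection, so one of them, $W_*$, is contained in all the others.

Write $V^e=\{v\in V:v_e=0\}$. If $e\in\operatorname{supp}(W_*)$, then no maximizer lies in $V^e$. Integrality gives $\delta_d(V^e)\le\delta_d(V)-1$ for each such $e$. Consequently,

$$\sum_{e=1}^n[\delta_d(V)-\delta_d(V^e)]\ \ge\ w(W_*)=j\,\delta_d(V)+(jd+1)\,\xi(W_*).$$

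Using $W_*$ as a candidate for $\delta_{d+1}(V)$ shows that $\xi(W_*)\ge\delta_d(V)-\delta_{d+1}(V)$. Therefore

$$\sum_{e=1}^n[\delta_d(V)-\delta_d(V^e)]\ \ge\ (\kappa+jd)\,\delta_d(V)-(jd+1)\,\delta_{d+1}(V). \tag{8}$$

We now choose weights that make (8) telescope. Define $c_d>0$ by $\sum_{d\ge0}c_ds^d=(1-s)^{-1/j}$, so that $c_0=1$ and $(jd+1)c_d=j(d+1)c_{d+1}$. Put $\Xi(V)=\sum_dc_d\delta_d(V)$. Multiplying (8) by $c_d$ and summing gives

$$\sum_{e=1}^n[\Xi(V)-\Xi(V^e)]\ \ge\ \kappa\,\Xi(V). \tag{9}$$

Moreover, (7) gives

$$\dim V\le\Xi(V)\le r\sum_{d\ge0}c_d(1-\theta)^d=rC_\alpha. \tag{10}$$

Let $V_t$ consist of the vectors of $V_0$ that vanish at $\pi_1,\dots,\pi_t$. Then $\dim V_m=r-\operatorname{rank}(G_{\Lambda,.})$. For $V=V_t$, the indices already drawn contribute zero to (9), and $\pi_{t+1}$ is uniform on the other $n-t$ indices. Hence

$$\mathbb E\{\Xi(V_{t+1})\mid\pi_1,\dots,\pi_t\}\le\Big(1-\frac{\kappa}{n-t}\Big)_+\Xi(V_t).$$

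The product of these factors over $0\le t<m$ is $Q_\kappa$. With (10), this proves the first bound in (4).

The second bound is the classical argument. We have $\sum_e[\dim V-\dim V^e]=w(V)\ge\alpha^{-1}\dim V$. Each step therefore multiplies the expected dimension by at most

$$\Big(1-\frac{1}{\alpha(n-t)}\Big)_+\le\Big(1-\frac1{n-t}\Big)^{1/\alpha},$$

and the product of the right-hand sides is $q^{1/\alpha}$.

(ii) We prove a slightly more general statement for later use. For $n\ge kr$, let the *block matrix* have as its columns the normalized indicators of $r$ disjoint sets of $k$ pixels. Its coherence is $1/k$. The matrix $kG_{\Lambda,.}^TG_{\Lambda,.}$ is diagonal, and its entries count the samples in each block.

Fix an integer $\nu\ge0$, put $z=\mathbb P\{H_k\le\nu\}$, and let $N$ be the number of blocks with at most $\nu$ samples. Given the count in one block, the count in another is stochastically decreasing in it. The events counted by $N$ are thus pairwise negatively correlated, and $\mathbb E N^2\le rz+(rz)^2$. By the Cauchy–Schwarz inequality,

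$$\mathbb P\{\sigma_{\min}^2(G_{\Lambda,.})\le\nu/k\}=\mathbb P\{N\ge1\}\ge\frac{rz}{1+rz}\ge\frac12\min\{1,rz\}. \tag{11}$$

Taking $k=\kappa$ and $\nu=0$ proves (ii).

(iii) Let $r=\lfloor j/\theta\rfloor$ and $L=r+1\ge2$, and take $L$ disjoint groups of $j$ pixels. Let $V_0$ consist of the vectors that are constant on each group, vanish elsewhere, and sum to zero. Its dimension is $r$, and its coherence is $1/(j+j/r)\le\alpha$. Rank is lost exactly when at least two groups receive no sample.

Let $n\to\infty$ with $q\to L^{-1/j}$. In the limit, the groups are missed independently, each with probability $1/L$. By Bonferroni's inequality, the limiting failure probability is at least

$$\binom L2L^{-2}-2\binom L3L^{-3}=\frac{(L-1)(L+4)}{6L^2}\ge\frac16.$$

On the other hand, $L\ge1/\theta$, so $rq^\kappa\to(r/L)L^{-1/j}\le1/C_\alpha$. ∎

Since $Q_\kappa\to q^\kappa$ as $n\to\infty$ with $q$ fixed, part (ii) rules out any exponent larger than $\kappa$. Also, $C_\alpha\le2$ whenever $\theta\ge2^{1-\kappa}$. For such $\alpha$ and $n\ge\kappa r$, Theorem 2 determines the worst-case failure probability within a factor of four, for every $m$.

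For fixed $\alpha$, a fixed small failure probability, $n\ge\kappa r$ and $r\to\infty$, the fraction of pixels that may be lost in the worst case has order $r^{-1/\lceil1/\alpha\rceil}$. The classical bound guarantees only $r^{-\alpha}$. The two agree when $1/\alpha$ is an integer, and differ by a power of $r$ otherwise.

Maximizations of the form (6), and the lattice structure of their maximizers, come from the theory of principal partitions [13]. What we add is the recursion (8), which uses integrality, and the potential $\Xi$ that solves it.

## 4. STABILITY

With noisy pixels, full rank is not enough, and we need a lower bound on $\sigma_{\min}(G_{\Lambda,.})$. Let $k\le1/\alpha$ be a positive integer and put $\mu=km/n$. The matrix Chernoff inequality [5], transferred to sampling without replacement by [6] and applied to this problem in [7], gives

$$\mathbb P\{\sigma^2_{\min}(G_{\Lambda,.})\le\nu/k\}\le re^{\nu-\mu}(\mu/\nu)^\nu,\qquad0<\nu\le\mu. \tag{12}$$

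This can exceed the lower bound (11) by a factor exponential in $k$. We close the gap up to an absolute constant, using three lemmas.

The first lemma follows from the fourth-order trace inequality of Kumar and Meka [14, Theorem 9]. We include a direct proof of the case we need.

**Lemma 1.** *Let $S$ be symmetric, let $0\preceq X\preceq I$, and let $f(s)$ be $(s-c)_+^3$ or $(c-s)_+^3$. Then*

$$\operatorname{tr}f(S+X)\le\operatorname{tr}f(S)+\operatorname{tr}X[f(S+I)-f(S)]. \tag{13}$$

*Proof.* The left side is convex in $X$ and the right side is affine. We may therefore assume that $X=P$ is an orthogonal projector. After shifting $S$, we may take $c=1$.

Expanding the cube shows that (13) is an equality for $(s-1)^3$. The gap between the two sides is thus the same for both choices of $f$. For $f=(s-1)_+^3$, replacing $S$ by $\max(S,0)$ preserves the right side and does not decrease the left side. For $f=(1-s)_+^3$, the same holds for $\min(S,1)$. Hence we may assume $0\preceq S\preceq I$, and it remains to show

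$$\operatorname{tr}(S+P-I)_+^3\le\operatorname{tr}PS^3P. \tag{14}$$

We use Birman–Schwinger counting. Fix $0<y<1$ and put $M=(1+y)I-S\succ0$. The eigenvalues of $S+P-I$ above $y$ correspond to the positive eigenvalues of $P-M$. By congruence, their number equals the number of eigenvalues above $1$ of $M^{-1/2}PM^{-1/2}$, and hence of $PM^{-1}P$. For $0\le s\le1$,

$$\frac{s^3-y^3}{3y^2}-\Big(\frac1{1+y-s}-1\Big)=\frac{(s-y)^2[(s+y)(1-s)+y(1-y)]}{3y^2(1+y-s)}\ge0.$$

Thus $PM^{-1}P-P\preceq(PS^3P-y^3P)/(3y^2)$. The number in question is therefore at most the number of eigenvalues of $PS^3P$ above $y^3$. Since $S+P-I\preceq I$, integrating against $3y^2\,dy$ over $(0,1)$ gives (14). ∎

Next we extend the hypergeometric tail to real parameters. For $0\le u<m$ and $0<a\le\ell$, take independent variables $B_a\sim\mathrm{Beta}(a,\ell+1-a)$ and $B'_u\sim\mathrm{Beta}(u+1,m-u)$, and define

$$Z(u,a)=\mathbb P\{B_a<B'_u\}.$$

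Set $Z=1$ on the edges $a=0$ and $u=m$ of the rectangle $[0,m]\times[0,\ell]$. Set $Z=0$ when $u<0$ or $a>\ell$.

Let $\mathrm{BB}(N;a,b)$ be the law of a binomial variable with $N$ trials whose success probability is $\mathrm{Beta}(a,b)$. It is also the law of the number of successes in $N$ draws from a Pólya urn with initial weights $a,b$.

For integer $i$, the variable $B'_i$ is distributed as the $(i+1)$th smallest of $m$ uniform points. For integer $a$, the variable $B_a$ is distributed as the $a$th smallest of $\ell$ uniform points. It follows that

$$\begin{aligned}
Z(i,a)&=\mathbb P\{\mathrm{BB}(m;a,\ell+1-a)\le i\}&&\text{for integer }i,\ 0<a\le\ell,\\
Z(u,a)&=\mathbb P\{\mathrm{BB}(\ell;u+1,m-u)\ge a\}&&\text{for integer }a,\ 0\le u<m,\\
Z(i,a)&=\mathbb P\{H_{i+a}\le i\}&&\text{at integer points of the rectangle.}
\end{aligned} \tag{15}$$

For the last line, observe that the $m$ points occupy a uniformly random set of positions among all $n$ points.

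**Lemma 2.** *On the integer points of the rectangle, $Z(i,a)$ is nondecreasing in $i$, nonincreasing in $a$, and log-concave in each variable. For integers $0\le i<m$ and $1\le a\le\ell$, and for $0<\eta<1$,*

$$Z(i,a)\,Z(i+1,a-1)\le Z(i+1,a)\,Z(i,a-1), \tag{16}$$

$$\begin{aligned}Z(i,a-\eta)&\le1.51\,Z(i,a)^{1-\eta}Z(i,a-1)^\eta,\\ Z(i+\eta,a)&\le1.51\,Z(i,a)^{1-\eta}Z(i+1,a)^\eta.\end{aligned} \tag{17}$$

*Proof.* Monotonicity follows from (15). The mass of $\mathrm{BB}(N;a,b)$ at $h$ is proportional to $\binom{h+a-1}{h}\binom{N-h+b-1}{N-h}$, which is log-concave in $h$ for $a,b\ge1$. Partial sums from either end preserve log-concavity, so the first claim follows.

For $a\ge2$, the ratio of the masses of $\mathrm{BB}(m;a,\ell+1-a)$ and $\mathrm{BB}(m;a-1,\ell+2-a)$ increases with $h$. Hence $Z(i,a)/Z(i,a-1)$ is nondecreasing in $i$. This also holds for $a=1$, where the denominator is $1$. This proves (16).

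For (17), let $g(s)=(1+s)^{-\ell-1}\,\mathbb P\{B'_i/(1-B'_i)>s\}$. This function decreases continuously from $1$ to $0$, so it is the tail of a probability measure $\gamma$ on $(0,\infty)$. Integrating against the density of $B_a/(1-B_a)$ gives, for real $0<a\le\ell$,

$$\frac{\Gamma(a+1)\Gamma(\ell+1-a)}{\ell!}\,Z(i,a)=\int_0^\infty as^{a-1}g(s)\,ds=\int s^a\,d\gamma(s).$$

The two outer expressions also agree at $a=0$. By Hölder's inequality, they are log-convex in $a\in[0,\ell]$.

On $[1,\infty)$ we have $0\le(\log\Gamma)''\le\pi^2/6$. On a unit interval there, $\log\Gamma$ is therefore within $\pi^2/48$ of its chord. Removing the two gamma factors costs at most $e^{\pi^2/24}<1.51$, which proves the first line of (17).

Replacing each beta variable by one minus itself gives $Z_{m,\ell}(u,a)=Z_{\ell,m}(\ell-a,m-u)$, where subscripts display the parameters. This turns the first line into the second. ∎

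Now put $X_e=kG_{e,.}^TG_{e,.}$, so that $0\preceq X_e\preceq I$ and $\sum_eX_e=kI$. Define

$$Y=\sum_{e\in\Lambda}X_e,\qquad F(\lambda)=\frac1r\,\mathbb E\operatorname{tr}(\lambda I-Y)_+^3,\qquad\Delta(s)=s_+^3-(s-1)_+^3.$$

**Lemma 3.** *For real $\lambda$ with $\max(0,k-\ell)\le\lambda<\min(k,m)$,*

$$F(\lambda)\le\min\Big\{\sum_{i<\lambda}\Delta(\lambda-i)Z(i,k-\lambda),\ \sum_{i<\lambda}\Delta(\lambda-i)Z(\lambda,k-i)\Big\}, \tag{18}$$

*where both sums run over all integers $i<\lambda$.*

*Proof.* First reveal the observed pixels one at a time. Let $Y_t=X_{\pi_1}+\dots+X_{\pi_t}$, and define $F_t$ as $F$ with $Y_t$ in place of $Y$. Given the past, the next summand has mean $(kI-Y_t)/(n-t)$, which commutes with $Y_t$. Apply Lemma 1 to $f(s)=(\lambda-s)_+^3$, and use $(k-s)\Delta(\lambda-s)\ge(k-\lambda)\Delta(\lambda-s)$. For every real $\lambda$, this gives

$$F_{t+1}(\lambda)\le\Big(1-\frac{k-\lambda}{n-t}\Big)F_t(\lambda)+\frac{k-\lambda}{n-t}\,F_t(\lambda-1).$$

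Iterate from $t=m-1$ down to $t=0$. After $i$ steps, of which $h$ lowered the argument, the next step lowers it with weight $(k-\lambda+h)/(\ell+1+i)\in(0,1)$. These are the transition probabilities of a Pólya urn. Since $F_0(\lambda)=\lambda_+^3$,

$$F(\lambda)\le\mathbb E(\lambda-J)_+^3,\qquad J\sim\mathrm{BB}(m;k-\lambda,\ell+1-k+\lambda). \tag{19}$$

Next reveal the missing pixels instead. Let $U_t=X_{\pi_n}+\dots+X_{\pi_{n-t+1}}$ and $\tilde F_t(a)=r^{-1}\mathbb E\operatorname{tr}(U_t-aI)_+^3$. Since $U_\ell=kI-Y$, we have $F(\lambda)=\tilde F_\ell(k-\lambda)$. Apply Lemma 1 to $f(s)=(s-a)_+^3$, and use $(k-s)\Delta(s+1-a)\le(k-a+1)\Delta(s+1-a)$. This gives

$$\tilde F_{t+1}(a)\le\Big(1-\frac{k-a+1}{n-t}\Big)\tilde F_t(a)+\frac{k-a+1}{n-t}\,\tilde F_t(a-1).$$

Iterating from $t=\ell-1$ and $a=k-\lambda$ produces the weights $(\lambda+1+h)/(m+1+i)\in(0,1)$. Since $\tilde F_0(a)=(-a)_+^3$,

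$$F(\lambda)\le\mathbb E(J'-k+\lambda)_+^3,\qquad J'\sim\mathrm{BB}(\ell;\lambda+1,m-\lambda). \tag{20}$$

Summation by parts in (19) and (20), together with (15), yields (18). ∎

The proof of the next theorem shows that one of the two bounds in (18) is always accurate enough.

**Theorem 3.** *Let $G$ satisfy* (1)*, and let $1\le k\le1/\alpha$ and $\nu\ge0$ be integers. Then*

$$\mathbb P\{\sigma_{\min}^2(G_{\Lambda,.})\le\nu/k\}\le1000\,r\,\mathbb P\{H_k\le\nu\}. \tag{21}$$

*For the $n\times r$ block matrix of coherence $1/k$, the left side is at least $\frac12\min\{1,r\,\mathbb P\{H_k\le\nu\}\}$.*

*Proof.* The lower bound is (11), which applies because $kr\le r/\alpha\le n$.

Write $z(y)=\mathbb P\{H_k\le y\}$ and $h(y)=\mathbb P\{H_k=y\}$, and let $\varepsilon$ be the left side of (21). If $\nu<k-\ell$, then $\varepsilon=0$, because $Y\succeq(k-\ell)I$. If $z(\nu)\ge10^{-3}$, there is nothing to prove. We may thus assume

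$$\max(0,k-\ell)\le\nu<\min(k,m),\qquad0<z(\nu)=Z(\nu,k-\nu)<10^{-3}.$$

In particular $k<n$. By Markov's inequality,

$$\varepsilon\le rF(\lambda)/(\lambda-\nu)^3\qquad\text{for all }\lambda>\nu. \tag{22}$$

Define $b$ by

$$3^bz(\nu)=\max\{Z(\nu+1,k-\nu),\ Z(\nu,k-\nu-1)\}. \tag{23}$$

*Case 1: $b\ge1$.* Take $\eta=1/(2b)$ and $\lambda=\nu+\eta$. Suppose that the first entry attains the maximum in (23). For integers $l\ge0$, log-concavity gives $Z(\nu-l,k-\nu)\le3^{-lb}z(\nu)$, and monotonicity gives $Z(\nu-l,k-\nu-1)\le3^bz(\nu)$. By (17),

$$Z(\nu-l,k-\lambda)\le1.51\sqrt3\;3^{-l(b-1/2)}z(\nu).$$

If the second entry attains the maximum, we have instead $Z(\nu,k-\nu+l)\le3^{-lb}z(\nu)$ and $Z(\nu+1,k-\nu+l)\le3^bz(\nu)$. The same bound then holds for $Z(\lambda,k-\nu+l)$.

We have $\Delta(\eta)=\eta^3$, and $\Delta(l+\eta)\le\Delta(l+\frac12)=3l^2+\frac14$ for $l\ge1$. In either situation, (18) and (22) give

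$$\frac{\varepsilon}{rz(\nu)}\le1.51\sqrt3\,\Big[1+8\sum_{l\ge1}\big(3l^2+\tfrac14\big)3^{-l/2}\cdot b^33^{-l(b-1)}\Big].$$

For $b\ge1$, the factor $b^33^{-l(b-1)}$ is at most $3.1$ when $l=1$, at most $1.2$ when $l=2$, and at most $1$ when $l\ge3$. Also, $\sum_{l\ge1}(3l^2+\frac14)3^{-l/2}<36.6$. The displayed sum is therefore below $42$, and the right side is below $900$.

*Case 2: $b<1$.* By (16), $z(\nu+1)\le9z(\nu)$. On the support of $H_k$, the ratio

$$\frac{h(y)}{h(y-1)}=\frac{(k-y+1)(m-y+1)}{y(n-k-m+y)} \tag{24}$$

is decreasing. Thus $h$ and $z$ are log-concave, and $z(y+1)\le9z(y)$ for all $y\ge\nu$. Let $\lambda$ be the least integer with $z(\lambda)\ge1.8\,z(\nu)$. Then $R=z(\lambda)/z(\nu)$ lies in $[1.8,16.2]$.

We check that $\lambda<\mu=km/n$ by the usual argument for Grünbaum's inequality. Jensen's inequality shows that the piecewise linear interpolant of $\log z$, evaluated at $\mu$, is at least

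$$\mathbb E\log z(H_k)\ge\int_0^1\log s\,ds=-1.$$

Since $z(\lambda)<0.0162<1/e$, we get $\lambda<\mu$. In particular, Lemma 3 applies.

The ratio (24) is at least $1$ for $y\le\mu$, because $(k-y)(m-y)-y(n-k-m+y)=km-ny$. Hence

$$(\lambda-\nu)\,h(\lambda)\ge z(\lambda)-z(\nu). \tag{25}$$

Next, use the last line of (15), and remove pixel $k$ or add pixel $k+1$. This gives

$$Z(\lambda-1,k-\lambda)=z(\lambda)-\frac{k-\lambda}{k}h(\lambda),\qquad Z(\lambda,k-\lambda+1)=z(\lambda)-\frac{m-\lambda}{n-k}h(\lambda).$$

The two fractions sum to at least $1$, since $\lambda<\mu$. One of these values is therefore at most $\rho z(\lambda)$, where $\rho=1-h(\lambda)/(2z(\lambda))$. By log-concavity, the value $l$ steps away in the same direction is at most $\rho^lz(\lambda)$. The corresponding sum in (18) gives

$$F(\lambda)\le z(\lambda)\sum_{l\ge1}3l^2\rho^l\le\frac{6z(\lambda)}{(1-\rho)^3}=\frac{48\,z(\lambda)^4}{h(\lambda)^3}.$$

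With (22) and (25), we obtain $\varepsilon\le48\,rz(\nu)\,R^4/(R-1)^3$. The function $R^4/(R-1)^3$ decreases up to $R=4$ and increases afterwards, and it is below $20.6$ at both $1.8$ and $16.2$. Thus $\varepsilon<1000\,rz(\nu)$. ∎

The use of truncated powers in place of exponentials is due to Eaton, Pinelis and Bentkus [15, 16, 17]. A fourth-derivative comparison related to Lemma 1, between free and classical convolution, is due to Heinävaara [18]. For scalar populations, comparison with the hypergeometric law follows from majorization; see [19]. Recent matrix results extend Chernoff bounds to random bases of matroids [8] and compare independent sums with Gaussian matrices [9]. To our knowledge, they do not give the worst-case tail up to a constant. The steps that achieve this here are the two urn bounds and the choice between them.

Finally, we pass from one pair of supports to the ensemble.

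**Corollary 1.** *Suppose that the concatenations in Definition 2 have $N_\Psi$ distinct nonzero ranges, all of coherence at most $\alpha<1$.*

*(i) The spike ensemble is $\tau$-rank preserving of $\Psi$ with probability at least $1-2\tau N_\Psi\min\{C_\alpha Q_\kappa,q^{1/\alpha}\}$.*

*(ii) Let $1\le k\le1/\alpha$ and $\nu\ge1$ be integers. With probability at least $1-2000\,\tau N_\Psi\,\mathbb P\{H_k\le\nu\}$, all patches $p,p'$ that are $\tau$-sparse in $\Psi$ satisfy*

$$\|p-p'\|_2\le\sqrt{k/\nu}\;\|I_{\Lambda,.}(p-p')\|_2.$$

*Proof.* Each range has dimension at most $2\tau$, and $p-p'$ is zero or lies in one of them. Sum (4) and (21) over the ranges. ∎

On the event in (ii), suppose that the noise has norm at most $\zeta$. Then any $\tau$-sparse patch that fits the data within $\zeta$ has error at most $2\zeta\sqrt{k/\nu}$.

We do not claim that the union bound is optimal. For a single unitary dictionary with entries of equal modulus, restricted isometry estimates [20] can give much better uniform guarantees.

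## 5. NUMERICAL RESULTS

We evaluate the bounds for $r=20$, which corresponds to the lightfield sparsity $\tau=10$ used in [1]. The values come from the closed-form expressions, not from simulation.

For the first example, let $\alpha=0.45$, so that $\kappa=3$ and $C_\alpha\approx2.12$. The last column gives the failure probability of the block matrix with $k=3$ as $n\to\infty$.

| Missing fraction $q$ | Theorem 1 | $rq^{1/\alpha}$ | $C_\alpha rq^\kappa$ | Block matrix |
|---|---|---|---|---|
| $10^{-1}$ | $>1$ | $1.2\cdot10^{-1}$ | $4.2\cdot10^{-2}$ | $2.0\cdot10^{-2}$ |
| $10^{-2}$ | $>1$ | $7.2\cdot10^{-4}$ | $4.2\cdot10^{-5}$ | $2.0\cdot10^{-5}$ |
| $10^{-3}$ | $>1$ | $4.3\cdot10^{-6}$ | $4.2\cdot10^{-8}$ | $2.0\cdot10^{-8}$ |

The new bound stays within a fixed factor of the block matrix, while the classical bound moves away from it.

For the second example, let $\alpha=1/100$, $k=100$, $m=n/2$ and $\nu=10$, with $n\to\infty$. The Chernoff bound (12) is $8.3\cdot10^{-10}$. Theorem 3 gives $3.1\cdot10^{-13}$, and the block matrix has tail probability $3.1\cdot10^{-16}$. The constant in (21) has not been optimized, so exponential bounds can be numerically smaller for moderate parameters. The bounds (19) and (20) can also be evaluated directly and inserted into (22).

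## 6. CONCLUSIONS

For a fixed pair of supports with coherence at most $\alpha<1$, the worst-case probability that random pixels lose rank has exponent exactly $\lceil1/\alpha\rceil$ in the missing fraction. We found the best constant in this bound within a factor of six. For integer $1/\alpha$ and thresholds that are multiples of $\alpha$, the block matrix is also the worst case for stability, up to an absolute constant.

Two questions remain open. When $1/\alpha$ lies just above an integer, Theorem 2 leaves a gap of $2C_\alpha$ at a given $m$, although part (iii) shows that the constant cannot be substantially reduced for all $m$ at once. It would also be useful to know the best constant in Theorem 3.
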